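# Superactivation of every order for quantum and private capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two channels of zero quantum capacity can transmit quantum information when used together. Smith and Yard, who discovered this, asked whether there are triples. For every $k\ge2$ we construct $k$ finite-dimensional channels whose tensor product has positive quantum capacity, although any $k-1$ of them together have exactly zero private capacity, and hence zero quantum capacity. More generally, every monotone access structure occurs. We then determine, up to arbitrarily small relative error, which values the capacities of all subcollections of $k$ channels can take. Time sharing forces these values to form a totally balanced game. Conversely, for any $\varepsilon>0$, every nonnegative totally balanced game is realized within a factor $1\pm\varepsilon$ by the quantum and private capacities simultaneously. The exact zeros come from a one-parameter family of tensor-stable criteria for zero private capacity, proved by complex interpolation between the two orders in which observables can be multiplied. The constructions use very large dimensions, which we do not optimize.

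## I. Introduction

### A. Background and Motivation

The usefulness of a quantum channel depends on which other channels are available. Smith and Yard [1] showed that two channels of zero quantum capacity can have positive capacity together. One of their channels carries a private bit protected by a shield system [2]. The other is an erasure channel that sometimes delivers the shield to the receiver.

Much is now known about pairs. Nonadditivity can be extensive [3], [4], and private capacity can itself be superactivated [5], [6]. Potential capacities bound what one channel can add to another [7]. Wu and Wang [8] derive superactivation and capacity amplification from the common mechanism of recovering the shield, and they point out that the scope and structure of superadditivity are still not understood.

We study that structure for more than two channels. Given $\mathcal N_1,\dots,\mathcal N_k$ and $S\subseteq[k]$, put $\mathcal N_S=\bigotimes_{i\in S}\mathcal N_i$. Write $\mathcal Q$ and $\mathcal P$ for the quantum and private capacities.

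> Which functions $S\mapsto\mathcal Q(\mathcal N_S)$ and $S\mapsto\mathcal P(\mathcal N_S)$ are possible?

Even the possible patterns of zeros have, to our knowledge, remained unknown. Smith and Yard asked "Are there triples?" [1]. We read this in its strong form, in which every pair has zero capacity and the triple does not. This differs from the phenomenon of Cubitt et al. [9], where the coherent information vanishes up to a given block length. Here each pair must be useless at every block length.

The obstacle is a shortage of ways to prove zero capacity. The criteria known to us fall into two classes, each closed under tensor products.

- The first consists of channels whose complement is completely less noisy [10]. It includes the antidegradable channels and the observable-shadowing examples of Zhu and Wang [11].
- The second is the generalized PPT class of Z. Wu [12]. It includes the PPT channels, and hence the transpose-antidegradable channels of [5], [6].

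Two such classes cannot certify a triple. Two of its three pairs would lie in the same class, which would then contain all three channels.

### B. Our Contributions

*a) Superactivation of every order.* We first determine the possible patterns of zeros.

**Theorem I.1.** *Let $\mathfrak A$ be a family of nonempty subsets of $[k]$ that is closed under taking supersets. There are finite-dimensional channels $\mathcal N_1,\dots,\mathcal N_k$ such that*
$$\mathcal Q(\mathcal N_S)>0\quad(S\in\mathfrak A),\qquad \mathcal Q(\mathcal N_S)=\mathcal P(\mathcal N_S)=0\quad(S\notin\mathfrak A).$$

Taking $\mathfrak A=\{[k]\}$ answers the question of Smith and Yard for every $k$. It also follows that no finite number of tensor-closed classes can account for all zero-capacity channels (Corollary IV.3).

*b) Time sharing is the only constraint, up to arbitrarily small error.* A function $f:2^{[k]}\to[0,\infty)$ with $f(\emptyset)=0$ is *totally balanced* if, for every $S$,
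$$f(S)\ge\sum_{T\subseteq S}\lambda_Tf(T)\quad\text{whenever }\lambda_T\ge0\text{ and }\sum_{T\ni i}\lambda_T\le1\text{ for all }i\in S.\tag{1}$$
The name comes from cooperative game theory [13], [14]. For capacities, (1) says that the uses of each channel can be divided among subcollections.

**Theorem I.2.** *The functions $S\mapsto\mathcal Q(\mathcal N_S)$ and $S\mapsto\mathcal P(\mathcal N_S)$ are always totally balanced. Conversely, for every totally balanced $f$ and every $\varepsilon\in(0,1)$, there are finite-dimensional channels $\mathcal N_1,\dots,\mathcal N_k$ with*
$$(1-\varepsilon)f(S)\le\mathcal Q(\mathcal N_S)\le\mathcal P(\mathcal N_S)\le(1+\varepsilon)f(S)\qquad\text{for all }S\subseteq[k].$$

Thus, for either capacity, the closure of the set of attainable functions is exactly the cone defined by (1). Every linear inequality among joint capacities that holds in all dimensions follows from time sharing and nonnegativity.

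*c) New criteria for zero capacity.* Both theorems rest on classes $\mathcal Z_t$, $0<t<1$. Any tensor product of channels from the same class has zero private capacity (Theorem III.2). A heavily erased full-rank channel lies in $\mathcal Z_t$ when $t$ is small. A qubit locked by large shields lies in $\mathcal Z_t$ for $t_0\le t\le\frac12$, where $t_0$ tends to zero as the shields grow. We use these two facts to build a chain in which each lock guards the channel needed to open the next.

Several ingredients come from earlier work. Delivering a shield by an erasure channel is the mechanism of [1]. Repeating the shield to tolerate a high erasure probability is from [9] and [8, Section V]. Random operations announced only at the output appear in [3], [4]. Unbiased estimation of the receiver's observables by the environment is the idea of [11], although we bound the estimator's variance differently. Our interpolation is modeled on that between row and column operator spaces [15]. The need for arbitrarily large symmetric side channels to obtain positive coherent information is shown in [16].

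### C. Organization of This Paper

- **Section II** collects facts about capacities, time sharing and extendible channels.
- **Section III** proves the zero-capacity criteria and verifies them for two families of channels.
- **Section IV** constructs the chain and proves Theorem I.1.
- **Section V** realizes prescribed capacity values and proves Theorem I.2.

## II. Preliminary

**Notation.**

- All spaces are finite-dimensional, and logarithms are to base two.
- $\mathcal B(A,K)$ denotes the operators from $A$ to $K$, and $\mathcal B(A)=\mathcal B(A,A)$. The operator norm is $\|\cdot\|$, and $H$ is the von Neumann entropy.
- A channel $\mathcal N$ has adjoint $\mathcal N^\dagger$ and complement $\mathcal N^c$. For a state $\tau$ we write $\tau(b)=\operatorname{tr}(\tau b)$.
- $\mathcal E_s(\rho)=s\rho\oplus(1-s)\operatorname{tr}(\rho)|e\rangle\langle e|$ is the erasure channel with *transmission* probability $s$. We write $\mathcal E_{s,D}$ when its input is $\mathbb C^D$.
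- A channel has *full rank* if its Choi operator is positive definite. Equivalently, it is a mixture that gives positive weight to the completely depolarizing channel.

### A. Capacities and time sharing

We use the following standard facts [17]. The capacity $\mathcal Q$ is the regularized coherent information, and $\mathcal P$ is the regularized maximum of $I(X;B)-I(X;E)$ over input ensembles. We have $\mathcal Q\le\mathcal P$. Both are superadditive, scale linearly under tensor powers, and cannot increase under pre- or post-processing. For fixed input and output spaces, $\mathcal Q$ is a supremum of continuous functions and so is lower semicontinuous.

If $\mathcal P(\mathcal N)>0$, two codewords of a private code give inputs $\rho_n,\sigma_n$ with
$$\|\mathcal N^{\otimes n}(\rho_n-\sigma_n)\|_1\to2,\qquad\|(\mathcal N^c)^{\otimes n}(\rho_n-\sigma_n)\|_1\to0.\tag{2}$$

The second part of the next lemma is standard in game theory [14].

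**Lemma II.1.** *Joint quantum and private capacities satisfy (1). Every totally balanced $f$ has the form $f(S)=\min_j\sum_{i\in S}x_{ji}$ for finitely many nonnegative vectors $x_j$.*

*Proof.* Among $n$ uses of $\mathcal N_S$ we can allocate $\lfloor n\lambda_T\rfloor$ disjoint uses to each $\mathcal N_T$. Superadditivity gives (1) as $n\to\infty$.

For the second claim, fix $S$. The maximum of the right side of (1) is $f(S)$. Linear programming duality gives $x_i\ge0$, $i\in S$, with $\sum_{i\in T}x_i\ge f(T)$ for all $T\subseteq S$ and with equality at $T=S$. Set $x_i=\max f$ for $i\notin S$. The resulting additive function dominates $f$ and agrees with it at $S$. Take one such function for each $S$. ∎

### B. Extendible channels

A channel is *$m$-extendible* if some channel with $m$ outputs has it as each of its marginals. This property is preserved by tensor products and by pre- and post-processing. Measurements are $m$-extendible for all $m$, and $\mathcal E_s$ is $m$-extendible when $s\le1/m$.

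Suppose $Z$ is the output of a $2$-extendible channel that does not act on $C$. Weak monotonicity then gives
$$H(C|Z)\ge0.\tag{3}$$

In dimension $D=2^b$, a *random basis* means a uniformly random member $\theta$ of a fixed set of $D+1$ mutually unbiased bases. These satisfy $\sum_{\theta,y}|y_\theta\rangle\langle y_\theta|^{\otimes2}=\mathbb I+\mathrm{SWAP}$ [18].

**Lemma II.2.** *Let $A_1,\dots,A_n,C$ be in any joint state, with $\dim A_i=D=2^b$. Send $C$ through a $D$-extendible channel with output $Z$. Measure the $A_i$ in independent random bases $\theta$, with outcomes $Y$. Then $H(Y|Z\theta)\ge n(b-2)$.*

*Proof.* Apply the chain rule, conditioning on the other bases and the earlier outcomes. This reduces the claim to $n=1$.

Put $\tilde\rho=\rho_Z^{-1/4}\rho_{AZ}\rho_Z^{-1/4}$. Relative entropy is at most the sandwiched Rényi divergence of order two [19], so
$$H(Y|Z\theta)\ge-\log\mathbb E_\theta\sum_y\operatorname{tr}\big[\langle y_\theta|\tilde\rho|y_\theta\rangle^2\big]=\log\frac{D+1}{1+\operatorname{tr}\tilde\rho^2}.$$
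The equality, due to Berta, Coles and Wehner [20], follows from the swap identity above.

The operator $\rho_Z^{-1/2}\rho_{AZ}\rho_Z^{-1/2}$ is positive, and its partial trace over $A$ is the identity on the support of $\rho_Z$. On that support it therefore equals $D(\mathrm{id}\otimes\mathcal D^\dagger)(\Omega)$, where $\mathcal D$ is a channel and $\Omega$ is the maximally entangled state. Hence
$$\operatorname{tr}\tilde\rho^2=D\operatorname{tr}[\Omega\,(\mathrm{id}\otimes\mathcal D)(\rho_{AZ})].$$
Apply $\mathcal D$ to all $D$ outputs of the extension. The right side becomes the expectation of $\sum_{l=1}^D\Omega_l$, where $\Omega_l$ acts on $A$ and the $l$-th output. Since $\|\Omega_l\Omega_{l'}\|=1/D$ for $l\ne l'$, this sum has norm at most $1+(D-1)/D<2$. Thus $H(Y|Z\theta)\ge\log\frac{D+1}3\ge b-2$. ∎

## III. A family of criteria for zero private capacity

We will show that the environment can estimate every bounded observable of the receiver with bounded second moment. A second moment is the diagonal value $\Phi(O,O)$ of a bilinear map, and this value does not change when the two arguments are exchanged. We can therefore bound it in two ways and interpolate between the bounds.

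### A. Forms

Fix a channel $\mathcal N$ from $A$ to $B$, and write $M=\mathcal N^\dagger$. A *form* is a bilinear map $\Delta:\mathcal B(B)\times\mathcal B(B)\to\mathcal B(A)$. Put $\Delta^{\rm op}(a,b)=\Delta(b,a)$. We write $\Delta\ge0$ if
$$\sum_{i,j}\langle\xi_i|\Delta(a_i^\dagger,a_j)|\xi_j\rangle\ge0$$
for all finite families $a_i\in\mathcal B(B)$ and $\xi_i\in A$.

For a linear map $w:\mathcal B(B)\to\mathcal B(A,K)$, define
$$[w](a,b)=w(a^\dagger)^\dagger w(b),\qquad\|\Delta\|_w=\min\{\|T\|:\Delta(a,b)=w(a^\dagger)^\dagger Tw(b)\text{ for all }a,b\}.$$
The norm is $\infty$ if no such $T\in\mathcal B(K)$ exists. It obeys the triangle inequality and the following rules.

- **(F1)** If $[w]\le c[w']$, then $w=Tw'$ with $\|T\|^2\le c$. Hence $\|\Delta\|_{w'}\le c\|\Delta\|_w$.
- **(F2)** $\|\Delta+\Delta'\|_{w\oplus w'}\le\max\{\|\Delta\|_w,\|\Delta'\|_{w'}\}$ and $\|\Delta\otimes\Delta'\|_{w\otimes w'}\le\|\Delta\|_w\|\Delta'\|_{w'}$.
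- **(F3)** If $O$ is Hermitian and either $\|\Delta\|_w\le1$ or $\|\Delta^{\rm op}\|_w\le1$, then $\|\Delta(O,O)\|\le\|w(O)\|^2$.

For (F1), let $T$ send $\sum_i w'(a_i)\xi_i$ to $\sum_iw(a_i)\xi_i$. The other two rules follow directly from the definition.

For a Stinespring isometry $V$ of $\mathcal N$, the *variance map* is $v(b)=(\mathbb I-VV^\dagger)(b\otimes\mathbb I)V$. It satisfies
$$[v](a,b)=M(ab)-M(a)M(b).$$

Now suppose that
$$\mathcal N(\rho)=(1-p)\mathcal N'(\rho)+p\operatorname{tr}(\rho)\,\tau\tag{4}$$
for a channel $\mathcal N'$, a state $\tau$ and some $p\in(0,1)$. Define
$$u(b)=M(b)-\tau(b)\mathbb I^A,\qquad h_\tau(b)=\big|(b-\tau(b)\mathbb I)\tau^{1/2}\big\rangle\otimes\mathbb I^A,$$
where the ket is a vector in Hilbert–Schmidt space. Then $[h_\tau](a,b)=(\tau(ab)-\tau(a)\tau(b))\mathbb I^A$. Let $v'$ be the variance map of $\mathcal N'$. Expanding (4) gives
$$[v]=(1-p)[v']+p[h_\tau]+\frac p{1-p}[u].\tag{5}$$
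When $\tau$ is maximally mixed we write $h$ for $h_\tau$. In that case $[h]^{\rm op}=[h]$.

### B. The criterion

**Definition III.1.** Let $0<t<1$. A channel belongs to $\mathcal Z_t$ if it has a decomposition (4), a linear map $w$, forms $\Delta_0,\dots,\Delta_r$ with sum $[w]$, and numbers $K_i,R_i\in(0,\infty)$ such that:

- **(Z1)** $\|[u]\|_w\le p$.
- **(Z2)** $\|\Delta_0\|_v\le\frac12$ and $\big\|[u]^{\rm op}-[u]+\Delta_0^{\rm op}\big\|_w\le\frac12$.
- **(Z3)** $\|\Delta_i\|_v\le K_i$ and $\|\Delta_i^{\rm op}\|_w\le R_i$ for $i\ge1$, and $\sum_{i\ge1}K_i^{1-t}R_i^t\le\frac12$.

**Theorem III.2.** *Fix $t\in(0,1)$, and let $\mathcal T$ be a finite tensor product of channels in $\mathcal Z_t$. For all states $\rho,\sigma$,*
$$\|\mathcal T(\rho-\sigma)\|_1^2\le2\,\|\mathcal T^c(\rho-\sigma)\|_1.\tag{6}$$
*Consequently $\mathcal P(\mathcal T)=0$.*

*Proof.* **Step 1: an analytic family of forms.** For one factor, put $\beta_0=M\oplus v$ and $\beta=M\oplus w$, and define
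$$\Phi_z=[M]+\Delta_0+\sum_{i\ge1}(K_i/R_i)^{z-t}\Delta_i.$$
This family is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$, and $\Phi_t=[\beta]$.

Since $M-u$ is scalar-valued, $[M]^{\rm op}=[M]+[u]^{\rm op}-[u]$. Conditions (Z2) and (Z3), together with (F2), therefore give
$$\|\Phi_z\|_{\beta_0}\le1\quad(\operatorname{Re}z=0),\qquad\|\Phi_z^{\rm op}\|_\beta\le1\quad(\operatorname{Re}z=1).\tag{7}$$

From now on, let $\Phi_z,\beta_0,\beta$ denote the tensor products of these objects over all factors of $\mathcal T$. By (F2), the bounds (7) still hold. We also still have $\Phi_t=[\beta]$, and $[\beta_0](a,b)=\mathcal T^\dagger(ab)$.

**Step 2: a self-improving bound.** Let $O$ be a Hermitian contraction on the output of $\mathcal T$. Then $\|\beta_0(O)\|^2=\|\mathcal T^\dagger(O^2)\|\le1$. By (7) and (F3), $\|\Phi_z(O,O)\|$ is at most $1$ on the left boundary of the strip and at most $\|\beta(O)\|^2$ on the right boundary. The three-lines theorem gives
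$$\|\beta(O)\|^2=\|\Phi_t(O,O)\|\le\|\beta(O)\|^{2t}.$$
Since $t<1$, it follows that
$$\|\beta(O)\|\le1.\tag{8}$$

**Step 3: the environment's estimator.** In the second branch of (4), the environment can keep the whole input and a record of the branch. So the erasure channel $\mathcal E_p$ on $A$ is a post-processing of $\mathcal N^c$. On its output define the Hermiticity-preserving map
$$J(b)=\Big(\tau(b)\mathbb I^A+\frac1pu(b)\Big)\oplus\tau(b)|e\rangle\langle e|.$$
Direct calculation gives
$$\mathcal E_p^\dagger(J(b))=M(b),\qquad\mathcal E_p^\dagger(J(a)J(b))=[M](a,b)+\frac{1-p}p[u](a,b).$$
By (Z1) and (F2), the last form has norm at most $1$ with respect to $M\oplus w$.

Take tensor products of these maps. By (F2), (F3) and (8), the environment has an observable $J(O)$ whose mean on any input $\rho$ is $\operatorname{tr}[O\,\mathcal T(\rho)]$ and whose second moment is at most $1$.

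Let $\mu_\rho,\mu_\sigma$ be its outcome distributions on the inputs $\rho,\sigma$. By Cauchy–Schwarz,
$$\operatorname{tr}[O\,\mathcal T(\rho-\sigma)]=\sum_xx\,(\mu_\rho-\mu_\sigma)(x)\le\sqrt{2\|\mu_\rho-\mu_\sigma\|_1}\le\sqrt{2\|\mathcal T^c(\rho-\sigma)\|_1}.$$
Maximizing over $O$ proves (6). The same inequality holds for every $\mathcal T^{\otimes n}$, which rules out (2). ∎

### C. Examples

#### Erased channels

**Proposition III.3.** *If $\mathcal G$ has full rank and $0<s\le1/9$, then $\mathcal E_s\circ\mathcal G\in\mathcal Z_t$ for all sufficiently small $t>0$.*

*Proof.* Use (4) with $p=1-s$ and $\tau=|e\rangle\langle e|$. Then (5) gives $[v]\ge8[u]$. Choose
$$w=v/2,\qquad\Delta_0=-[u],\qquad\Delta_1=[v]/4+[u].$$
We have $\|[u]\|_v\le1/8$ and $\|[u]\|_w\le1/2$. This gives (Z1) and (Z2), since the second form in (Z2) is $-[u]$. It also allows $K_1=3/8$.

The channel $\mathcal E_s\circ\mathcal G$ itself has full rank. A second use of (5) therefore gives $[v]\ge q[h]$ for some $q>0$. Every form $\Delta$ that vanishes when either argument is $\mathbb I$ has finite $h$-norm. Indeed, take $T=(\Delta(e_i^\dagger,e_j))_{ij}$, where the $e_i$ are a basis of the traceless operators that is orthonormal for the normalized trace.

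This applies to $\Delta_1^{\rm op}$, so by (F1) we can choose a finite $R_1$. Then $(3/8)^{1-t}R_1^t\le1/2$ for small $t$. ∎

#### The locked qubit

Fix $p\in(0,1)$ and $n\ge1$, and let $D$ be a power of two. The *locked qubit* $\mathcal L_D$ takes as input a key qubit and $2n$ shields of dimension $D$. The shields are indexed by $\{1,2\}\times[n]$. The channel acts as follows.

1. For each shield $x$, it chooses $P_{\theta_x}$ uniformly among the $D^2$ Hermitian Pauli strings and measures it, obtaining $(-1)^{y_x}$.
2. It chooses uniform bits $g_1,g_2$ and applies $X^{g_1}Z^{g_2}$ to the key.
3. It outputs the key, all the $\theta_x$, and the bits $g_a\oplus y_{(a,i)}$.
4. With probability $p$, it replaces the entire output by the maximally mixed state.

**Proposition III.4.** *Fix $p$, $n$ and $t_0\in(0,\frac12]$. If $D$ is sufficiently large, then $\mathcal L_D\in\mathcal Z_t$ for every $t\in[t_0,\frac12]$.*

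*Proof.* Use the decomposition (4) given by the last step. Write the output space as $B'\otimes\mathbb C^\Theta$, where $\Theta$ is the set of tuples $\theta$. The dimension $d=\dim B'=2^{2n+1}$ does not depend on $D$. For an output operator $b$, put $b_\theta=\langle\theta|b|\theta\rangle\in\mathcal B(B')$.

Let $\Lambda_y$ be the channel from the key to $B'$ when the outcomes are $y$. Its uniform average over $y$ is completely depolarizing. For a set $I$ of shields, put
$$\widehat\Lambda_I=\mathbb E_y(-1)^{\sum_{x\in I}y_x}\Lambda_y,\qquad P_\theta^I=\prod_{x\in I}P_{\theta_x},$$
where $P_{\theta_x}$ acts on shield $x$. Expanding the measurement projectors gives
$$u(b)=(1-p)\sum_{I\ne\emptyset}\mathbb E_\theta\,\widehat\Lambda_I^\dagger(b_\theta)\otimes P_\theta^I.$$

Expand also in the four Pauli operators $\sigma$ on the key. With $c=(I,\sigma)$ ranging over $m=4(4^n-1)$ pairs, we obtain
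$$u=\sum_c\sigma_c\ell_c,\qquad\ell_c(b)=\mathbb E_\theta\,\varphi_c(b_\theta)P_\theta^I,\qquad\varphi_c(\cdot)=\tfrac{1-p}2\operatorname{tr}\big[\sigma\widehat\Lambda_I^\dagger(\cdot)\big].$$
Each $\varphi_c$ is real on Hermitian operators, vanishes at $\mathbb I$, and is bounded by the operator norm. It follows that the map
$$F_c(b)=|\Theta|^{-1/2}\sum_\theta\varphi_c(b_\theta)|\theta\rangle\otimes\mathbb I^A$$
satisfies $[F_c]\le d[h]$. Since $\ell_c$ is $F_c$ followed by a contraction,
$$[\ell_c]\le d[h].\tag{9}$$

Next consider the reversed product $\Gamma_{cc'}(a,b)=\ell_{c'}(b)\ell_c(a)$, where $c=(I,\sigma)$ and $c'=(I',\sigma')$. If $I\cap I'=\emptyset$, it equals $\ell_c(a)\ell_{c'}(b)$. In general,
$$\Gamma_{cc'}(a,b)=F_c(a^\dagger)^\dagger GF_{c'}(b),\qquad G=\frac1{|\Theta|}\sum_{\theta,\theta'}|\theta\rangle\langle\theta'|\otimes P_{\theta'}^{I'}P_\theta^I.$$

The operator $G$ is a tensor product over the shields. Each factor is $D^{-2}$ times a $D^2\times D^2$ block matrix of unitaries, so it has norm at most $1$. For a shield in $I\cap I'$, the factor is Hermitian. The $(\theta,\theta'')$ block of its square is
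$$D^{-4}\sum_{\theta'}P_{\theta'}P_\theta P_{\theta''}P_{\theta'}=D^{-2}\delta_{\theta\theta''}\mathbb I,$$
so this factor has norm $1/D$. Therefore
$$\|\Gamma_{cc'}\|_h\le d/D\qquad\text{if }I\cap I'\ne\emptyset.\tag{10}$$
The same bound holds after multiplication by Pauli operators on the key, which can be absorbed into $G$.

Put $C=m^2d$, $\alpha=p/16$ and $\lambda=8C/p$. None of these depends on $D$. Choose
$$w=\sqrt\alpha\,h\oplus\bigoplus_c\sqrt\lambda\,\ell_c,\qquad\Delta_0=0,\qquad\Delta_1=\alpha[h],\qquad\Delta_2=\lambda\sum_c[\ell_c].$$

Expand $[u]$ and $[u]^{\rm op}$ into $m^2$ terms each. Every term of $[u]$ has $w$-norm at most $1/\lambda$, and so does every term of $[u]^{\rm op}$ with $I\cap I'=\emptyset$. The remaining terms are covered by (10). Hence
$$\|[u]\|_w\le\frac C\lambda=\frac p8,\qquad\|[u]^{\rm op}\|_w\le\frac p8+\frac C{\alpha D}.$$
This gives (Z1), and it gives (Z2) for large $D$.

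Finally, $[v]\ge p[h]$ by (5), and $[h]^{\rm op}=[h]$. Together with (9) and (10), these facts allow
$$K_1=\frac1{16},\qquad R_1=1,\qquad K_2=\frac{C\lambda}p,\qquad R_2=\frac{C\lambda}{\alpha D}.$$
For $t\in[t_0,\frac12]$ and $R_2\le1$, the sum in (Z3) is at most $\frac14+K_2R_2^{t_0}$. This is at most $\frac12$ when $D$ is large. ∎

## IV. Superactivation of every order

A sufficiently large lock resists any number of uses of a fixed channel from Proposition III.3. An erasure channel as large as one of its shields, however, opens it.

### A. Opening a lock

**Lemma IV.1.** *For every $s\in(0,1)$ there are $p$, $n$ and $\delta_0>0$, independent of $D$, with the following property. If $\|\mathcal K-\mathcal E_{s,D}\|_\diamond\le\delta_0$, then one use of $\mathcal L_D$ and $2n$ uses of $\mathcal K$ simulate a qubit channel of positive quantum capacity. In this simulation the message qubit is the key, and all other inputs are in a fixed state.*

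*Proof.* The sender maximally entangles each shield with the input of one use of $\mathcal K$.

Suppose first that $\mathcal K=\mathcal E_{s,D}$. Whenever the partner of shield $x$ arrives, the receiver measures $P_{\theta_x}^T$ on it and learns $y_x$. One arrival in each of the two groups reveals $g_1$ and $g_2$, and the receiver then restores the key. This fails with probability at most $p+2(1-s)^n$.

For general $\mathcal K$, the same procedure gives a qubit channel within diamond distance $2p+4(1-s)^n+2n\delta_0$ of the identity. Choose $p$, then $n$, then $\delta_0$, so that this distance is small enough to guarantee positive coherent information. ∎

We say that such a $\mathcal K$ *opens* $\mathcal L_D$.

### B. A chain of locks

**Proposition IV.2.** *Let $r\ge1$ and $0<s\le1/9$. There are a locked qubit $\mathcal L$ and channels $\mathcal R_1,\dots,\mathcal R_r$, each of the form $\mathcal E_s\circ\mathcal G$ with $\mathcal G$ of full rank, such that:*

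1. *Finitely many uses of $\mathcal R_1,\dots,\mathcal R_r$ simulate a channel that opens $\mathcal L$.*
2. *For each $j$, every tensor product of copies of $\mathcal L$ and of the $\mathcal R_i$ with $i\ne j$ has zero private capacity.*

*Proof.* Fix $p,n,\delta_0$ as in Lemma IV.1, and put $t_0=\frac12$. For $j=1,\dots,r$ we choose $t_j$, $D_j$ and $\mathcal R_j$, in that order. We maintain the property that finitely many uses of $\mathcal R_1,\dots,\mathcal R_j$ simulate $\mathcal E_{s,D_j}$ within $\delta_0$.

By Proposition III.3, choose $t_j\in(0,t_{j-1}]$ with $\mathcal R_1,\dots,\mathcal R_{j-1}\in\mathcal Z_{t_j}$. By Proposition III.4, choose $D_j$ so that
$$\mathcal L_{D_j}\in\mathcal Z_t\qquad\text{for all }t\in[t_j,\tfrac12].\tag{11}$$

For $j=1$, let $\mathcal R_1$ be $\mathcal E_s$ applied after a full-rank depolarizing channel on $\mathbb C^{D_1}$ that is within $\delta_0$ of the identity.

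For $j>1$, the earlier channels open $\mathcal L_{D_{j-1}}$. The opened channel has positive quantum capacity, so some number $n_j$ of its uses transmit $\mathbb C^{D_j}$ with diamond error at most $\delta_0$. Define
$$\mathcal R_j=\mathcal E_s\circ\big(\mathcal L_{D_{j-1}}^{\otimes n_j}\big),$$
with a single erasure acting on the whole output. The inner channel has full rank. Use the same code, and let the receiver report an erasure whenever $\mathcal R_j$ erases. This simulates $\mathcal E_{s,D_j}$ within $\delta_0$.

Taking $\mathcal L=\mathcal L_{D_r}$ proves the first claim.

For the second claim, omit $\mathcal R_j$. The channels $\mathcal R_i$ with $i<j$ lie in $\mathcal Z_{t_j}$. The channel $\mathcal L$ and the channels $\mathcal R_i$ with $i>j$ are post-processings of tensor powers of locks $\mathcal L_{D_l}$ with $l\ge j$. Since $t_l\le t_j$, these locks lie in $\mathcal Z_{t_j}$ by (11). Theorem III.2 now applies with $t=t_j$. ∎

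### C. Arbitrary access structures

*Proof of Theorem I.1.* Let $U_1,\dots,U_r$ be the maximal sets outside $\mathfrak A$. Take the chain of Proposition IV.2 and set
$$\mathcal N_i=\mathcal L\otimes\bigotimes_{j:\,i\notin U_j}\mathcal R_j.$$

If $S\notin\mathfrak A$, then $S\subseteq U_j$ for some $j$. So $\mathcal N_S$ omits $\mathcal R_j$, and $\mathcal P(\mathcal N_S)=0$.

If $S\in\mathfrak A$, then $\mathcal N_S$ contains $\mathcal L$ and every $\mathcal R_j$. Finitely many of its uses simulate a channel of positive quantum capacity, so $\mathcal Q(\mathcal N_S)>0$. ∎

**Corollary IV.3.** *For every $k\ge2$ there are $k$ channels of zero private capacity, any two of which have positive joint quantum capacity. Consequently, neither $\{\mathcal Q=0\}$ nor $\{\mathcal P=0\}$ is a finite union of classes closed under tensor products.*

*Proof.* Apply Theorem I.1 with $\mathfrak A=\{[k]\}$, and take the channels $\mathcal N_{[k]\setminus\{j\}}$ for $j\in[k]$. Any two of them together contain every $\mathcal N_i$. So no two lie in a common tensor-closed class of zero-capacity channels. ∎

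## V. Realizing totally balanced games

By Lemma II.1, we must realize a minimum of additive functions. We first do so with a small additive error, using a channel that needs several different resources at once. The chain then makes the zeros exact.

### A. Approximate values

Let $a_{ji}$, for $j\in[m]$ and $i\in[k]$, be nonnegative integers. Put $a_j(S)=\sum_{i\in S}a_{ji}$ and $a(S)=\min_ja_j(S)$.

**Proposition V.1.** *For every $\gamma>0$ and $\delta\in(0,1)$, there are channels $\mathcal G_1,\dots,\mathcal G_k$ and an integer $D_*$ such that, for every nonempty $S$ and every $D_*$-extendible channel $\mathcal F$,*
$$\mathcal Q(\mathcal G_S)\ge(1-\delta)\gamma a(S),\qquad\mathcal P(\mathcal G_S\otimes\mathcal F)\le\gamma\,\frac{a(S)+3\delta}{1-\delta}.$$

*Proof.* **Parameters.** Choose an integer $\ell\ge\max\{1,\max_ja_j([k])\}$, and put $L=k\ell$. Choose an integer $\kappa\ge\max\{\gamma,2L/\delta\}$, and put $\eta=\gamma/\kappa$ and $b_0=\kappa$.

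For $j=1,\dots,m$ in turn, set $s_j=2^{-b_{j-1}}$ and choose an integer $b_j\ge2L/(\delta s_j)$. In particular $b_j>b_{j-1}$. Then choose a large integer $N_j$, and put
$$q_j=s_jN_jb_j,\qquad c_j=\lceil(1-\delta)q_j\rceil.$$
For large $N_j$ we have
$$c_j\ge\kappa,\qquad2LN_j\le\delta q_j,\qquad L\Big(\kappa+\sum_{i<j}q_i\Big)\le\delta q_j.\tag{12}$$
The lower bound below imposes one further largeness condition on $N_j$, which depends only on parameters already chosen.

**Construction.** A *bundle of type $j$* consists of $N_j$ independent erasure channels $\mathcal E_{s_j,2^{b_j}}$. On average it delivers $q_j$ qubits.

A *shield of type $j$* consists of $N_j$ input systems of dimension $2^{b_j}$. They are measured in independent random bases, giving $Y\in\mathbb F_2^{N_jb_j}$. A uniformly random invertible linear map $\pi$ is then chosen. The bases, the map $\pi$, and all but the last $c_j$ bits of $\pi Y$ are published. The first $\kappa$ unpublished bits form the shield's *secret*.

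A *vault* takes as input a key of $\kappa$ qubits and one shield of each type, and it outputs the shields' published data. It is *active* with probability $\eta$, and it announces whether it is active.

- An inactive vault measures the key in the computational basis and outputs the result.
- An active vault announces a random basis $\vartheta$. It outputs the key after applying $|x_\vartheta\rangle\mapsto(-1)^{x\cdot z}|x_\vartheta\rangle$, where $z\in\mathbb F_2^\kappa$ is the sum of its $m$ secrets.

Let $\mathcal G_i$ consist of $\ell$ vaults and $a_{ji}$ bundles of type $j$, for each $j$.

**Lower bound.** Maximally entangle a shield of type $j$ with the input of a bundle of type $j$. The receiver measures the delivered systems in the conjugate bases. With probability tending to one as $N_j\to\infty$, this reveals at least $(1-\delta/2)q_j$ bits of $Y$.

Those bits and the published bits determine $Y$, unless $\pi$ maps some nonzero vector supported on the unknown positions into the last $c_j$ coordinates. By the union bound, this has probability at most
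$$2^{c_j-(1-\delta/2)q_j}\le2^{1-\delta q_j/2}.$$
Take $N_j$ large enough that the total failure probability is at most $\delta/m$.

Now use one vault with one bundle of each type. With probability at least $\eta(1-\delta)$, the vault is active and the receiver restores the key exactly. The receiver knows when this happens, and the event is independent of the key. In every other case the receiver dephases the key in the basis used by the vault.

For a maximally mixed key, these two cases have coherent information $\kappa$ and $0$. The channel $\mathcal G_S$ contains $a(S)$ disjoint copies of this arrangement. Hence $\mathcal Q(\mathcal G_S)\ge(1-\delta)\gamma a(S)$.

**Upper bound.** Put $D_*=2^{b_m}$, and fix $j$ with $a_j(S)=a(S)$. Consider $n$ uses of $\mathcal G_S\otimes\mathcal F$. They contain $\nu\le nL$ vaults.

*Step 1: only active keys contribute.* Let $U$ be the set of active vaults. Write the output as $(U,\vartheta,K_U,Z)$, where $K_U$ consists of the active keys and $Z$ is everything else. For fixed $U$, the system $Z$ is the output of a $2^\kappa$-extendible channel that does not act on the active keys.

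Copy the classical data, and use $2$-extensions of the bundles and of $\mathcal F$. This produces the full output together with a second version of $(U,\vartheta,Z)$. By uniqueness of the Stinespring dilation, the environment can simulate that second version. Thus, for every input ensemble,
$$I(X;B)-I(X;E)\le\mathbb E_UI(X;K_U|Z\vartheta)\le\max_\rho\mathbb E_U\big[\kappa|U|-H(K_U|Z\vartheta)_\rho\big].\tag{13}$$
Fix an input $\rho$ from now on.

*Step 2: reduction to the secrets.* Let $g=(g_1,\dots,g_\nu)$ list the type-$j$ secrets of all vaults. Let $W$ consist of:

- all keys, before any operation on them;
- the outputs of all bundles and all copies of $\mathcal F$;
- all random choices and outcomes of the shields of types other than $j$;
- the published data of the type-$j$ shields.

For fixed $U$, the receiver's output is obtained from $(g_U,W)$ by a channel. Replacing $g_U$ by independent uniform bits changes that output into its dephased version, in which the keys are measured in the bases $\vartheta$. Denote the measured keys by $\bar K_U$. Data processing for relative entropy gives
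$$H(\bar K_U|Z\vartheta)-H(K_U|Z\vartheta)\le\kappa|U|-H(g_U|W).$$

Lemma II.2 gives $H(\bar K_U|Z\vartheta)\ge(\kappa-2)|U|$. Moreover,
$$H(g_U|W)\ge\sum_{i\in U}H(g_i|Wg_1\cdots g_{i-1}),$$
so $\mathbb E_UH(g_U|W)\ge\eta H(g|W)$. The last expectation in (13) is therefore at most
$$2\eta\nu+\eta\big(\kappa\nu-H(g|W)\big).\tag{14}$$

*Step 3: reduction to the measurement outcomes.* Let $Y$ collect the outcomes of all type-$j$ shields. Let $T_a\in\mathbb F_2^\nu$ collect the $a$-th bits of their strings $\pi Y$. Let $W_0$ be $W$ without the published bits of these strings, and put
$$e_a=\nu-H(T_a|W_0T_1\cdots T_{a-1})\ge0.$$

Applying a common permutation to the output coordinates of all the maps $\pi$ preserves their distribution. Hence the entropy of a set of the $T_a$, conditioned on $W_0$, depends only on the size of the set. Strong subadditivity then shows that $e_a$ is nondecreasing in $a$.

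The sum of all the $e_a$ is $\nu N_jb_j-H(Y|W_0)$. The secrets occupy the first $\kappa$ of the last $c_j$ positions. Therefore
$$\kappa\nu-H(g|W)\le\frac\kappa{c_j}\big(\nu N_jb_j-H(Y|W_0)\big).\tag{15}$$

*Step 4: bundles of other types give little help.* The type-$j$ maps $\pi$ are independent of $Y$ and the rest of $W_0$, so we may drop them. Condition on the erasure patterns of the bundles of types at most $j$. The remaining side information consists of the type-$j$ bases $\theta$ and two systems.

- $Z_{\rm lo}$ holds the keys and the systems delivered by the bundles of types at most $j$. Let $q$ be its number of qubits.
- $Z_{\rm hi}$ holds everything else. It is the output of a $2^{b_j}$-extendible channel, because $s_i\le2^{-b_j}$ for $i>j$ and $D_*\ge2^{b_j}$.

By Lemma II.2 and (3),
$$H(Y|Z_{\rm lo}Z_{\rm hi}\theta)=H(Y|Z_{\rm hi}\theta)+H(Z_{\rm lo}|Z_{\rm hi}\theta Y)-H(Z_{\rm lo}|Z_{\rm hi}\theta)\ge\nu N_j(b_j-2)-q.$$
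The mean of $q$ is $\kappa\nu+n\sum_{i\le j}a_i(S)q_i$. Using (12), we obtain
$$\nu N_jb_j-H(Y|W_0)\le2\nu N_j+\mathbb Eq\le n\big(a(S)+2\delta\big)q_j.\tag{16}$$

Combining (13)–(16), the private information per use is at most
$$2\eta L+\gamma\,\frac{a(S)+2\delta}{1-\delta}.$$
Since $2\eta L\le\gamma\delta$, the upper bound follows. ∎

### B. Making the zeros exact

*Proof of Theorem I.2.* Necessity is Lemma II.1. For the converse we may assume $f\not\equiv0$, since otherwise constant channels suffice. Let $\mu$ be the least positive value of $f$.

Write $f$ as in Lemma II.1, and apply Proposition V.1 with $a_{ji}=\lfloor x_{ji}/\gamma\rfloor$. Then $|\gamma a(S)-f(S)|\le k\gamma$. For small $\gamma$ and $\delta$, we get
$$\mathcal Q(\mathcal G_S)\ge f(S)-\frac{\varepsilon\mu}2,\qquad\mathcal P(\mathcal G_S\otimes\mathcal F)\le f(S)+\varepsilon\mu\tag{17}$$
for all nonempty $S$ and all $D_*$-extendible $\mathcal F$.

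The function $f$ is monotone. Let $U_1,\dots,U_r$ be the maximal sets on which it vanishes. Take $\mathcal L,\mathcal R_1,\dots,\mathcal R_r$ from Proposition IV.2, with $s=\min\{1/9,1/D_*\}$.

Once opened, $\mathcal L$ has positive quantum capacity. So for large $N$ there are encoders $\mathcal C_i$, from the output of $\mathcal G_i$ into $N$ qubits, that can be decoded with arbitrarily small diamond error after $N$ opened locks. Let $\mathcal G_i'$ be the resulting approximation to $\mathcal G_i$. By lower semicontinuity, we can choose $N$ so that
$$\mathcal Q(\mathcal G'_S)\ge\mathcal Q(\mathcal G_S)-\frac{\varepsilon\mu}2\qquad\text{for all }S.\tag{18}$$

Choose $N'$ so that $N'$ uses of each $\mathcal R_j$ suffice to open $kN$ copies of $\mathcal L$. Define
$$\mathcal N_i=\Big[\mathcal L^{\otimes N}\circ\big((\mathcal C_i\circ\mathcal G_i)\otimes\mathrm{id}\big)\Big]\otimes\bigotimes_{j:\,i\notin U_j}\mathcal R_j^{\otimes N'}.$$
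Here $\mathcal C_i$ feeds the keys of the locks, while their shields remain inputs of $\mathcal N_i$.

If $f(S)=0$, then $S\subseteq U_j$ for some $j$. So $\mathcal N_S$ is obtained by pre-processing a product of copies of $\mathcal L$ and of the $\mathcal R_i$ with $i\ne j$. Hence $\mathcal P(\mathcal N_S)=0$.

If $f(S)>0$, then $\mathcal N_S$ contains at least $N'$ copies of every $\mathcal R_j$. Opening a lock requires only fixed inputs apart from the key, so $\mathcal N_S$ simulates $\mathcal G'_S$. By (17) and (18),
$$\mathcal Q(\mathcal N_S)\ge f(S)-\varepsilon\mu\ge(1-\varepsilon)f(S).$$

For the upper bound in this case, note that $\mathcal L$ is a post-processing of the identity on its key tensored with a measurement of its shields. Each $\mathcal R_j$ is $D_*$-extendible, since $s\le1/D_*$. Thus $\mathcal N_S$ is a post-processing of $\mathcal G_S\otimes\mathcal F$ for some $D_*$-extendible $\mathcal F$. By (17),
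$$\mathcal P(\mathcal N_S)\le f(S)+\varepsilon\mu\le(1+\varepsilon)f(S).\qquad∎$$

## VI. Conclusion and Outlook

Superactivation occurs at every order and for every access structure. No test on subcollections of bounded size can therefore certify, in general, that a collection of channels is useless for quantum or private communication. Across all finite dimensions, and up to arbitrarily small relative error, joint capacities are constrained only by time sharing.

*Limitations and open questions:*

- The dimensions grow very rapidly along the chain. We do not know the smallest dimension in which a superactivating triple exists.
- Theorem I.2 gives the zeros exactly but only approximates the positive values. We do not know whether every totally balanced function is attained exactly.
- Our channels have nearly equal quantum and private capacities. It remains to determine which pairs of totally balanced functions $f\le g$ can be approximated jointly by $\mathcal Q$ and $\mathcal P$.
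- Membership in $\mathcal Z_t$ is only a sufficient condition for zero private capacity. By Corollary IV.3, any complete description by tensor-closed classes needs infinitely many of them.
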